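\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\def\E{\mathrm{E}}
\def\MISE{\mathrm{MISE}}
\def\Pn{\mathbb{P}_n}
\def\Gn{(\mathbb{P}_n-\mathbb{P})}
\def\Re{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The Cost of Grouping in the Bernstein Polynomial Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous data are often available only as class counts. We study the maximum Bernstein likelihood estimate of a density from such counts. With $n$ observations, degree $m$ and largest class width $\Delta$, its mean integrated squared error is of order at most $\sqrt{m\log n}/n+m\Delta^2$ plus the squared approximation error. The grouping term stated previously was $m^4\Delta^2$. Our term disappears when $m\Delta$ is below a constant. For $N$ equal classes, no estimator can avoid it over the model if $m/N\to\kappa>\pi$. If $\kappa\le\pi$, the sharp grouping term is $n^{o(1)}m^{-1}(m/n)^{\gamma(\kappa)}$, where $\gamma(\kappa)$ is a harmonic measure. The almost parametric rate asserted earlier for finitely smooth densities is shown to be false. With a suitable degree, the estimate attains the minimax rate on every H\"older class and the rate $(\log n)/n$ for analytic densities.
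\end{abstract}

\section{Introduction}
A sample from a density $f$ on $[0,1]$ is said to be grouped when only the numbers of observations in $N$ fixed intervals are recorded. The effect of grouping on kernel estimates was studied by Hall (1982) and Scott and Sheather (1985). Minnotte (1998) and Koo and Kooperberg (2000) obtained fast rates for spline estimates, and Danisman et al.\ (2026) gave a method for log-concave densities.

Bernstein polynomials were brought to density estimation by Vitale (1975). For raw data and twice differentiable $f$, Ghosal (2001) proved the squared Hellinger rate $(\log n/n)^{2/3}$ for a sieve maximum likelihood estimate. Rousseau (2010) reached the H\"older rates, up to logarithms, with Bayesian mixtures over a larger family of beta densities.

Guan (2016) proposed maximizing the likelihood over all Bernstein densities of degree $m$, relying on an approximation theorem of Lorentz (1963). For grouped data with largest class width $\Delta$, Guan (2015, Theorem 8) asserted that the mean integrated squared error (MISE) of this estimate is
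\begin{equation}\label{old}
O\{(\log n)^2/n\}+O(m^4\Delta^2)
\end{equation}
if $f\in C^{(2k)}[0,1]$ is positive and $m\asymp n^{1/k}$. About $m^2\sqrt n$ classes are needed to make the second term negligible. For raw data, Wang and Guan (2019) asserted the rate $(\log n)/n$ and asked about analytic densities.

In this paper both terms of \eqref{old} are replaced by sharp ones. The first is too small: under the same assumptions the correct order is $\sqrt{m\log n}/n$ for every $f$. The second is much too large, and it is our main subject. We reduce it to $m\Delta^2$ for all partitions, and we remove it when $m\Delta$ is small, so that a constant multiple of $m$ classes is as good as the raw sample. For equal classes we find a threshold at $m/N=\pi$ and the exact exponent of the grouping error below it. The matching lower bounds apply to all estimators.

Several of our tools have precedents. The small effective dimension of smooth mixtures was exploited by Ghosal and van der Vaart (2001) and Rousseau (2010). Vinayak et al.\ (2019) bounded the Bernstein coefficients of polynomials of degree $k$ by $e^{k^2/m}$ times polynomial factors. Han et al.\ (2026) obtained local risk bounds for normal and Poisson mixtures by perturbing the mixing distribution locally, as we do near the endpoints. The instability of polynomials sampled on a uniform grid is classical (Coppersmith and Rivlin, 1992; Platte et al., 2011). The constant $\pi$ is that of Carlson's theorem, and Lemma \ref{carlson} below quantifies its classical proof (Boas, 1954).

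Section 2 introduces the model, the likelihood and a property shared by all maximizers. The upper and lower bounds are stated in Section 3. Section 4 draws the consequences for the degree and the number of classes, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{Likelihood for Grouped Data and Its Maximizers}
\subsection{The Bernstein polynomial model}
Let $\beta_j(t)=(m+1)\binom mj t^j(1-t)^{m-j}$ for $0\le j\le m$, and let $\mathbb S_m$ be the simplex of probability vectors $\bm p=(p_0,\dots,p_m)$. The model of degree $m$ is
\[
\mathcal D_m=\Big\{f_m(\cdot\,;\bm p)=\sum_{j=0}^m p_j\beta_j:\ \bm p\in\mathbb S_m\Big\}.
\]
We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and put $b_m(f)=\min_{g\in\mathcal D_m}\|f-g\|_\infty$.

Fix $0<\delta<1<M$, and let $\mathcal F$ be the set of densities with $\delta\le f\le M$. For $s>0$ and $l=\lceil s\rceil-1$, the H\"older class $\mathcal F_s$ consists of the $f\in\mathcal F$ whose first $l$ derivatives are bounded by $M$ and which satisfy $|f^{(l)}(t)-f^{(l)}(t')|\le M|t-t'|^{s-l}$. The letters $C,c$ denote positive constants. They may depend on fixed parameters such as $\delta,M,s$, but not on $n$, $m$ or the partition.

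Lorentz (1963) gives $b_m(f)=O(m^{-s/2})$ on $\mathcal F_s$. We shall need the exact order.

\begin{theorem}\label{approx}
For large $m$, each $f\in\mathcal F_s$ satisfies $\|f-f_m(\cdot\,;\bm p)\|_\infty\le C(m\log m)^{-s/2}$ for some $\bm p\in\mathbb S_m$ with all $p_j\ge\delta/(2m+2)$. Conversely,
$\sup_{f\in\mathcal F_s}\inf_{g\in\mathcal D_m}\|f-g\|\ge c(m\log m)^{-s/2}$.
\end{theorem}

\subsection{The Bernstein likelihood}
Let $x_1,\dots,x_n$ be a sample from $f$, with empirical measure $\Pn$, and let $\mathbb P\psi=\int\psi f$. Given $0=t_0<\dots<t_N=1$, we observe the counts $n_i$ of the classes $(t_{i-1},t_i]$. Put $\Delta=\max_i(t_i-t_{i-1})$, and let $P\psi$ be the step function whose value on each class is the average of $\psi$ over that class. Up to an additive constant, the loglikelihood is
\[
\ell(\bm p)=n\,\Pn\log Pf_m(\cdot\,;\bm p).
\]
Raw data are included by taking single points as classes, so that $P$ is the identity and $\Delta=0$.

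A \emph{maximum Bernstein likelihood estimate} (MBLE) is $\tilde f=f_m(\cdot\,;\tilde{\bm p})$, where $\tilde{\bm p}$ is a measurable maximizer of $\ell$ on $\mathbb S_m$. It need not be unique, and our results hold for every choice. We write $\MISE(\tilde f)=\E\|\tilde f-f\|^2$.

\subsection{The optimality conditions}
Define the positive functional $\nu(\psi)=\Pn(P\psi/P\tilde f)$. Differentiating $\ell$ towards the vertices of $\mathbb S_m$ gives the usual conditions (Lindsay, 1983)
\begin{equation}\label{kkt}
\nu(\beta_j)\le1\ \text{ for all }j,\qquad \nu(\beta_j)=1\ \text{ if }\tilde p_j>0 .
\end{equation}
They limit the weight that the MBLE can put in any region. The relevant length scale is
\[
\sigma(t)=1/m+\sqrt{t(1-t)/m}.
\]

\begin{lemma}\label{mass}
Let $W_j=\{t\in[0,1]:|t-j/m|\le11\sigma(j/m)\}$. For a set $J$ of indices, let $W^*$ be the union of the classes that meet $\bigcup_{j\in J}W_j$. Then $\sum_{j\in J}\tilde p_j\le2\Pn(W^*)$ for every sample.
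\end{lemma}

\section{Rate of Convergence of the Density Estimate}
In this section $a\in(0,1)$ is fixed, $n$ is sufficiently large, and
\begin{equation}\label{range}
n^a\le m\le n^{2-a}.
\end{equation}
For $\kappa>0$ let $\Omega_\kappa=\{e^z:z\in\mathbb C,\ |z+\kappa|\le\kappa\}$. This set lies in the closed unit disc and meets the unit circle only at 1. Define the harmonic measure
\[
\gamma(\kappa)=\Pr\{\text{planar Brownian motion from $0$ reaches the unit circle before }\Omega_\kappa\}.
\]
The function $\gamma$ is nonincreasing and tends to 1 as $\kappa\to0$. If $\kappa<\pi$, then $\Omega_\kappa$ misses $[-1,0]$ and $0<\gamma(\kappa)<1$. If $\kappa\ge\pi$, then $\Omega_\kappa$ contains a circle around 0 and $\gamma(\kappa)=0$.

\begin{theorem}\label{upper}
Let $f\in\mathcal F$ and $b=b_m(f)$. Every MBLE satisfies
\begin{equation}\label{main}
\E\int_0^1\frac{(\tilde f-f)^2}{f}\le C\Big(\frac{\sqrt{m\log n}}{n}+b^2+\Gamma\Big),
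\end{equation}
and the same bound holds for $\MISE(\tilde f)$, where the grouping term may be taken as follows.
\begin{itemize}
\item[(i)] $\Gamma=m\Delta^2$ for every partition.
\item[(ii)] $\Gamma=0$ for every partition with $m\Delta\le c_a$, where $c_a>0$ depends only on $a$.
\item[(iii)] $\Gamma=n^{\epsilon}m^{-1}(m/n+b^2)^{\gamma(\kappa)}$, for any fixed $\epsilon>0$, if the classes are equal and $m/N\to\kappa\in(0,\infty)$.
\item[(iv)] $\Gamma=0$ if $t_i=\sin^2\{\pi i/(2N)\}$ and $A\sqrt{m\log n}\le N\le\sqrt n/\log n$, where $A\ge2$ is an absolute constant.
\end{itemize}
\end{theorem}

To see that these bounds are sharp, it suffices to consider densities with $b=0$. Let $\mathcal M_m=\{g\in\mathcal D_m:1/2\le g\le3/2\}$ and
\[
R^*=\inf_{\hat f}\sup_{f\in\mathcal M_m}\E\|\hat f-f\|^2,
\]
where the infimum is over all estimators based on the counts.

\begin{theorem}\label{lower}
(i) For every partition, and for raw data, $R^*\ge c\sqrt{m\log n}/n$.

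(ii) If the classes are equal and $m/N\ge\kappa_0$ for a fixed $\kappa_0>\pi$, then $R^*\ge c\min(1,m/N^2)$.

(iii) If the classes are equal and $m/N\to\kappa\in(0,\pi]$, then $R^*\ge n^{-\epsilon}m^{-1}(m/n)^{\gamma(\kappa)}$ for any fixed $\epsilon>0$.
\end{theorem}

Thus for equal classes both $R^*$ and the largest MISE of the MBLE on $\mathcal M_m$ are of order
\[
\frac{\sqrt{m\log n}}{n}+
\begin{cases}
0,& m/N\le c_a,\\
n^{o(1)}\,m^{-1}(m/n)^{\gamma(\kappa)},& m/N\to\kappa\in(0,\pi],\\
m/N^2,& \pi<\kappa_0\le m/N\le N.
\end{cases}
\]
For example, let $m\asymp n^\alpha$ with $0<\alpha<2/3$, and let $m/N\to\kappa$. Grouping leaves the order of the risk unchanged if $\gamma(\kappa)>(2-3\alpha)/(2-2\alpha)$. It costs a power of $n$ if the opposite strict inequality holds.

The first term of \eqref{main} is also attained at individual densities.

\begin{theorem}\label{each}
Suppose that $m\Delta^2\log n\le1$. If $f\equiv1$, or if $f\in\mathcal F_s$ and $m^{s+1/2}\ge n$, then every MBLE satisfies $\MISE(\tilde f)\ge c\sqrt{m\log n}/n$.
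\end{theorem}

\begin{remark}
Let $f\in C^{(2k)}[0,1]$ be any positive density and let $m\asymp n^{1/k}$. For raw data, and for the $n^{1/2+2/k}$ equal classes considered by Guan (2015), Theorems \ref{approx}, \ref{upper} and \ref{each} give
\[
\MISE(\tilde f)\asymp n^{-1+1/(2k)}\sqrt{\log n}.
\]
Hence \eqref{old} fails, as do Theorem 5 of that paper and Theorem 3.2 of Wang and Guan (2019). The argument for \eqref{old} applies the law of the iterated logarithm at a single point of a sphere. A bound uniform over the sphere is needed, and its dimension grows with $n$.
\end{remark}

\section{Model Degree Selection}
The preceding bounds determine the best order of the degree. They also show that an almost parametric rate does hold for analytic densities, with very few classes.

\begin{theorem}\label{degree}
(i) Assume \eqref{range} and let the partition be as in Theorem \ref{upper}(ii) or (iv). Then for every $s>0$,
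\[
\sup_{f\in\mathcal F_s}\MISE(\tilde f)\asymp\frac{\sqrt{m\log n}}{n}+(m\log m)^{-s}.
\]
(ii) Let $f\in\mathcal F$ be analytic in a neighbourhood of $[0,1]$. There are constants $B,c,C$, depending on $f$, such that $\MISE(\tilde f)\le C(\log n)/n$ for large $n$ if $m=\lceil B\log n\rceil$ and $\Delta\le c/(\log n)^2$.
\end{theorem}

The bound in (i) is smallest when
\[
m\asymp n^{2/(2s+1)}/\log n .
\]
It then equals the minimax rate $n^{-2s/(2s+1)}$ for raw data (Tsybakov, 2009), with no logarithmic loss. A constant multiple of $m$ equal classes is enough for this. If $s>1/2$, so is a constant multiple of $n^{1/(2s+1)}$ classes placed as in Theorem \ref{upper}(iv), although the model then has far more parameters than there are classes.

\section{Concluding Remarks}
The proofs show that the price of equal classes is paid near the endpoints, where the beta components have width $1/m$. This is why the ratio $m/N$ governs the risk, and why narrower classes near 0 and 1 help.

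Three questions remain. We have not determined the factor $n^{o(1)}$ for $\kappa\le\pi$. The grouping terms are proved sharp over $\mathcal M_m$, and we do not know whether the MBLE incurs them at a fixed smooth density. Finally, our degrees are deterministic, so the change-point rule of Guan (2016) is not covered.

\appendix
\section{Proofs}
Let $\Pi_k$ be the real polynomials of degree at most $k$, let $T_k$ be the Chebyshev polynomial transferred to $[0,1]$, and put $K=\lceil6\sqrt{m\log n}\,\rceil$. We use the classical inequalities of Jackson, Bernstein and Markov (DeVore and Lorentz, 1993), basic potential theory (Ransford, 1995), and the lemmas of Le Cam, Fano and Varshamov--Gilbert (Tsybakov, 2009).

\subsection{Auxiliary lemmas}
For $q=\sum_jc_j\beta_j/(m+1)\in\Pi_m$, we call the $c_j$ the Bernstein coefficients and put $\|q\|_*=\max_j|c_j|\ge\|q\|_\infty$. If $\int q=1$ and all $c_j\ge0$, then $q\in\mathcal D_m$.

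\begin{lemma}\label{coef}
(a) If $q\in\Pi_k$ and $k\le m/2$, then $\|q\|_*\le Ce^{2k^2/m}\|q\|_\infty$.

(b) Fix $0<\rho<1$. Let $v$ be entire and real on $\mathbb R$, with
\begin{equation}\label{growth}
|v(z)|\le C\exp\{\rho m(|z|-\Re z)\},\qquad z\in\mathbb C .
\end{equation}
Then some $q\in\Pi_m$ has $\|q\|_*\le C$ and $\|v-q\|_\infty\le Ce^{-cm}$.

(c) The orthogonal projection $g_k$ of $g\in\mathcal D_m$ on $\Pi_k$ satisfies $\|g-g_k\|_\infty\le2(m+1)^2e^{-k^2/(2m+2)}$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C$ define $u\ge0$ by $\cosh u=|z|+|1-z|$. We first show that for $q\in\Pi_m$ and $0<\theta<1$,
\begin{equation}\label{crit}
|q(z)|\le B\cosh^{\theta m}u\ \text{ on }\mathbb C\quad\Longrightarrow\quad\|q\|_*\le C_\theta B .
\end{equation}
We have $c_0=q(0)$ and $c_m=q(1)$. For $0<j<m$ put $y=j/m$, $\omega=1-y+ye^{i\phi}$ and $z=ye^{i\phi}/\omega$. Then $\cosh u=1/|\omega|$ and $\omega^mq(z)=\sum_lc_l\binom ml y^l(1-y)^{m-l}e^{il\phi}$. Hence
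\[
|c_j|\binom mj y^j(1-y)^{m-j}\le\frac B{2\pi}\int_{-\pi}^{\pi}\{1-4y(1-y)\sin^2(\phi/2)\}^{(1-\theta)m/2}d\phi\le\frac{C_\theta B}{\sqrt{my(1-y)}},
\]
and Stirling's formula gives \eqref{crit}.

(a) Bernstein's inequality gives $|q(z)|\le e^{ku}\|q\|_\infty$. Also $xu-\log\cosh u\le x^2$ for $0\le x\le1$. Take $x=2k/m$ and apply \eqref{crit} with $\theta=1/2$.

(b) Put $\theta=(1+\rho)/2$. Since $|z|-\Re z\le\cosh u-1$, there is a fixed $u_0>0$ such that $|v(z)|\le C\cosh^{\theta m}u$ for $u\le u_0$. The Chebyshev coefficients of $v$ therefore satisfy $|\alpha_l|\le Ce^{-lu}\cosh^{\theta m}u$ for $0\le u\le u_0$. Let $q=\sum_{l\le\theta m\tanh u_0}\alpha_lT_l$, and recall that $|T_l(z)|\le e^{lu}$. For $u\le u_0/2$, strict convexity of $\log\cosh$ gives
\[
|v(z)-q(z)|\le C\exp[\theta m\{\log\cosh u_0-(u_0-u)\tanh u_0\}]\le Ce^{-cm}\cosh^{\theta m}u .
\]
For $u\ge u_0/2$, each term of $q$ is at most $C\cosh^{\theta m}u$; when $u>u_0$ this again uses convexity. In this range $m+1\le C\cosh^{(1-\theta)m/2}u$. So \eqref{crit} applies with exponent $(1+\theta)/2$.

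(c) Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|\varphi_l|\le\sqrt{2l+1}$. Derriennic (1981) proved that for $l\le m$ the operator $\psi\mapsto(m+1)^{-1}\sum_j\langle\psi,\beta_j\rangle\beta_j$ has eigenfunction $\varphi_l$ with eigenvalue
\[
\prod_{i=1}^l\frac{m+1-i}{m+1+i}\le e^{-l^2/(m+1)} .
\]
Thus $\langle g,\varphi_l\rangle^2\le\sum_j\langle\beta_j,\varphi_l\rangle^2\le(m+1)e^{-l^2/(m+1)}$. Now sum over $k<l\le m$.
\end{proof}

\begin{lemma}\label{scale}
(a) If $t,t'\in[0,1]$ and $|t-t'|\le D\sigma(t)$, then $(2+D)^{-1}\le\sigma(t')/\sigma(t)\le2+D$.

(b) $\beta_j(t)\le C\sigma(t)^{-1}\exp\{-|t-j/m|/(3\sigma(t))\}$.

(c) Let $v=g_1-g_2$ with $g_1,g_2\in\mathcal D_m$, and let $\bar v=g_1+g_2$. Then
\[
|v(z)|\le(|z|+|1-z|)^m\,\bar v\Big(\frac{|z|}{|z|+|1-z|}\Big),\qquad
|v^{(r)}(t)|\le\frac{C_r}{\sigma(t)^r}\sup_{|t'-t|\le C\sigma(t)}\bar v(t').
\]
\end{lemma}

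\begin{proof}
Part (a) follows from $|\sigma(t)-\sigma(t')|^2\le|t-t'|/m\le|t-t'|\min\{\sigma(t),\sigma(t')\}$.

For (b), put $y=j/m$ and $|t-y|=D\sigma(t)$. Stirling's formula gives $\beta_j(y)\le C/\sigma(y)$, and
\[
\log\frac{\beta_j(y)}{\beta_j(t)}=m\int_t^y\frac{y-x}{x(1-x)}dx\ge\frac{m(y-t)^2}{2\{t(1-t)+|y-t|\}}\ge\frac{D^2}{2(1+D)}\ge\frac{D-1}2 .
\]
Now use (a).

The first bound in (c) is the triangle inequality. Let $|z-t|\le\sigma(t)/4$. If $t\le1/m$, then $|z|\le2/m$. Otherwise $\Re z\ge t/2$ and $|z|-\Re z\le(\operatorname{Im}z)^2/t\le1/m$. The same applies to $1-z$, so $|z|+|1-z|\le1+C/m$. Cauchy's estimate on this disc gives the second bound.
\end{proof}

The next lemma recovers a function near an endpoint from its class averages.

\begin{lemma}\label{carlson}
Let the classes be equal, with $\kappa_n=m/N\to\kappa\in(0,\pi)$. Fix $0<\gamma'<\gamma(\kappa)$ and $\eta>0$, and suppose that $L=n^\eta\le m^{1/4}$. Let $v$ be a polynomial with $|v(z)|\le C(|z|+|1-z|)^m$ on $\mathbb C$ and $|Pv|\le S$ on $[0,L/m]$, where $S\ge1/n$. Then for large $n$,
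\[
|v|\le CL^3S^{\gamma'}\quad\text{on }[0,\sqrt L/m].
\]
\end{lemma}

\begin{proof}
We may assume $S\le1$. Put $V(x)=m\int_0^{x/m}v$. Then $|V(l\kappa_n)|\le LS$ for integers $0\le l\le L/\kappa_n$.

Since $|1-z|\le1-\Re z+|z|^2/2$, we have $|e^xV(x)|\le C|x|e^{|x|}$ for complex $|x|\le\sqrt m$. Write $e^xV(x)=\sum_j\alpha_jx^j/j!$ and $J=\lceil8L\rceil$. Cauchy's estimate with radius $j$ gives $|\alpha_j|\le Cj^{3/2}$ for $j\le J$. With radius $J$ it shows that the terms with $j>J$ sum to at most $CJe^{-J}$ on $|x|\le L+1$. Hence
\[
V_1(x)=e^{-x}\sum_{j\le J}\frac{\alpha_jx^j}{j!}=\frac1{2\pi}\int_0^{2\pi}e^{x(e^{i\phi}-1)}\sum_{j\le J}\alpha_je^{-ij\phi}\,d\phi
\]
satisfies $|V-V_1|+|V'-V_1'|\le Ce^{-L}$ on $[0,L]$. It is therefore enough to bound $W(x)=e^{-x/\sqrt L}V_1(x)$ and $W'(x)$ by $CL^3S^{\gamma'}$ for $x\ge0$.

We can write $W(x)=\int e^{xz/\kappa_n}d\mu(z)$. Here $\mu$ is a complex measure of total variation at most $CL^3$ on the circle with centre $-\kappa_n(1+L^{-1/2})$ and radius $\kappa_n$. Define
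\[
F(\zeta)=\int\frac{d\mu(z)}{\zeta-e^z}.
\]
On $|\zeta|=1$ we have $F(\zeta)=\sum_{l\ge0}W(l\kappa_n)\zeta^{-l-1}$. Splitting the sum at $l\kappa_n=L$ gives
\[
|F(\zeta)|\le CL^2S+CL^4e^{-\sqrt L}\le CL^2S,\qquad|\zeta|=1 .
\]

For $0<\theta<\pi-\kappa$ let $E_\theta=\{e^z:|z+\kappa|\le\kappa+\theta\}$. Let $U(\zeta)$ be the probability that Brownian motion from $\zeta$ reaches the unit circle before $E_\theta$. A compact path that avoids $\Omega_\kappa$ avoids $E_\theta$ for small $\theta$, so we can fix $\theta$ with $U(0)>\gamma'$. For large $n$ the singularities of $F$ lie in $E_{\theta/2}$, so $|F|\le CL^3$ outside the interior of $E_\theta$. The two-constants theorem yields $|F(\zeta)|\le CL^3S^{U(\zeta)}$ in the unit disc outside $E_\theta$.

By the maximum principle, the component of $\{U>\gamma'\}$ containing 0 reaches the unit circle outside $E_\theta$, where $U$ tends to 1. So there is a simple polygonal arc from 0 to the circle, independent of $n$, on which $U>\gamma'$. Slit the disc along this arc. In the slit disc choose the branch of the logarithm with $\log e^z=z$ on the circle carrying $\mu$. Its imaginary part is bounded uniformly in $n$. Cauchy's formula over the boundary of the slit disc gives
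\[
W^{(r)}(x)=\frac1{2\pi i}\oint F(\zeta)\Big(\frac{\log\zeta}{\kappa_n}\Big)^r\zeta^{x/\kappa_n}\,d\zeta,\qquad r=0,1,\quad x\ge0 .
\]
On this boundary $|F|\le CL^3S^{\gamma'}$, $|\zeta^{x/\kappa_n}|\le1$, and $\log\zeta$ is integrable. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{approx}}
\begin{proof}
By Jackson's theorem there are $q_k\in\Pi_k$ with $\int q_k=1$ and $\|f-q_k\|_\infty\le Ck^{-s}$. Let $k^*$ be the largest power of two not exceeding $\{(s/8)m\log m\}^{1/2}$. For $k\le k^*$ we have $e^{2k^2/m}\le Ck^{s/2}$, as is seen by separating the cases $k\le\sqrt m$ and $k>\sqrt m$. So Lemma \ref{coef}(a) gives $\|q_k-q_{k/2}\|_*\le Ck^{-s/2}$ for powers of two $k\le k^*$.

Choose a fixed power of two $k_0$ so large that $\|f-q_{k_0}\|_\infty\le\delta/8$ and $\|q_{k^*}-q_{k_0}\|_*\le\delta/8$. The $j$th Bernstein coefficient of $t^l$ is $\binom jl/\binom ml=(j/m)^l+O(1/m)$, so that of $q_{k_0}$ is $q_{k_0}(j/m)+O(1/m)$. For large $m$ all coefficients of $q_{k^*}$ are thus at least $\delta/2$. This proves the first assertion.

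By Lemma \ref{coef}(c), $\mathcal D_m$ lies within $m^{-s}$ of $\Pi_k$ for $k=\lceil C\sqrt{m\log m}\,\rceil$. The density $f=1+ck^{-s}\sin(4\pi kt)$ is in $\mathcal F_s$. For $q\in\Pi_k$, the function $q-1$ keeps one sign on each of at least $k$ of the $2k$ periods of $f$. On half of each such period $|f-q|\ge|f-1|$. Hence $\|f-q\|\ge ck^{-s}$, while $m^{-s}=o(k^{-s})$.
\end{proof}

\subsection{Proof of Lemma \ref{mass}}
\begin{proof}
Put $y=j/m$, $\sigma=\sigma(y)$ and $k=\lceil m\sigma\rceil\le2m\sigma$. Suppose that $y+11\sigma<t<1$; then $j+k\le m$. For $j\le l<j+k$, the point $y_l=(l+1)/(m+1)$ lies in $[y,y+2\sigma]$, so $y_l(1-y_l)\le3m\sigma^2$. Therefore
\[
\frac{\beta_{l+1}(t)}{\beta_l(t)}=1+\frac{t-y_l}{y_l(1-t)}\ge1+\frac{9\sigma}{3m\sigma^2}\ge1+\frac3k .
\]
Thus $\beta_j\le\beta_{j+k}/4$ to the right of $W_j$. Symmetrically, $\beta_j\le\beta_{j-k}/4$ to the left of it. By \eqref{kkt}, $\nu(\beta_j1_{W_j})\ge1/2$ whenever $\tilde p_j>0$. With $W=\bigcup_{j\in J}W_j$ we get $\sum_{j\in J}\tilde p_j\le2\nu(\tilde f1_W)$. Finally, $P(\tilde f1_W)\le1_{W^*}P\tilde f$.
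\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
Since $\delta\le f\le M$, it suffices to bound the MISE.

\medskip\noindent\emph{Step 1: three basic estimates.} This step uses only $m\le n^2$.

Let $f_0=f_m(\cdot\,;\bm p^0)$ be a best uniform approximation to $f$ if $b\le\delta/2$, and let $f_0\equiv1$ otherwise. Then $\delta/2\le f_0\le C$ and $\|f-f_0\|_\infty\le Cb$. Put
\[
v=\tilde f-f_0,\qquad u_0=Pf_0,\qquad\tilde u=P\tilde f,\qquad Z^2=\sum_{l=0}^K\{\Gn(P\varphi_l/u_0)\}^2 .
\]
Then $\E Z^2\le CK/n$. By \eqref{kkt}, $\nu(v)\ge0$. By Lemma \ref{coef}(c), $v$ is uniformly within $Cn^{-3}$ of its projection on $\Pi_K$. Also $\mathbb P(Pv/u_0)=\int(f-f_0)Pv/u_0$. These facts give the first estimate:
\begin{equation}\label{basic}
\Pn\frac{(Pv)^2}{u_0\tilde u}=\Pn\frac{Pv}{u_0}-\nu(v)\le\Pn\frac{Pv}{u_0}\le C(Z+b)\|v\|+Cn^{-3}.
\end{equation}

Let $w=C(\log n)/n$ with $C$ large. Apply Chernoff's bound to the cells of a grid of mesh about $w/3$. We obtain an event $\mathcal A$, with $\Pr(\mathcal A^c)\le Cn^{-5}$, on which
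\[
c|I|\le\Pn(I)\le C|I|\quad\text{for all intervals }I\subset[0,1]\text{ with }|I|\ge w .
\]
Because $\|\tilde f\|^2\le m+1$, the complement contributes $O(n^{-3})$ to the MISE. From now on we work on $\mathcal A$.

Suppose that $d\ge w$ and that, for all $t$, the class containing $t$ has length at most $\sigma(t)+d$. By Lemmas \ref{mass} and \ref{scale}(a), for $D\ge1$ the weights $\tilde p_j$ with $|j/m-t|\le D\sigma(t)$ sum to at most $C\{D\sigma(t)+d\}$. Summing Lemma \ref{scale}(b) over integers $D$ gives the second estimate:
\begin{equation}\label{sup}
\tilde f(t)\le C\{1+d/\sigma(t)\}.
\end{equation}

Write $\|\psi\|_{n,I}^2=\Pn(\psi^21_I)$, omitting $I$ when it is $[0,1]$. Let $h\ge\max(\Delta,w)$, let $r\ge1$, and let $I\subset[0,1]$ be an interval with $4rh\le|I|\le8rh$. The third estimate is
\begin{equation}\label{interp}
\sup_I|v|\le C(16e)^r\Big\{h^{-1/2}\|Pv\|_{n,I}+h^r\sup_I|v^{(r)}|\Big\},
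\end{equation}
with $C$ independent of $r$. To prove it, let $y$ be the left end of $I$. For $0\le l<r$, the interval $y+[(4l+1)h,(4l+2)h]$ has empirical mass at least $ch$. So it contains an observation $x$ with $|Pv(x)|\le Ch^{-1/2}\|Pv\|_{n,I}$. Moreover $Pv(x)=v(\xi_l)$ for some $\xi_l$ within $h$ of $x$, and these nodes satisfy $|\xi_l-\xi_{l'}|\ge|l-l'|h$. Lagrange interpolation at them has Lebesgue constant at most $(16r)^{r-1}/(r-1)!$ on $I$. Its remainder is at most $(8rh)^r\sup_I|v^{(r)}|/r!$. This proves \eqref{interp}.

For fixed $r$, the right side of \eqref{interp} also bounds $h^i\sup_I|v^{(i)}|$ for $i<r$, up to a constant. This follows from Taylor's formula and the equivalence of norms on $\Pi_{r-1}$.

\medskip\noindent\emph{Step 2: arbitrary partitions.}
Take $d=\max(\Delta,w,1/m)$ and $\tau=4md^2$. For $y\ge d$, Lemma \ref{mass} gives $\sum_{j\le my}\tilde p_j\le Cy$. Also
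\[
\int_0^y\beta_j=\Pr\{\mathrm{Bin}(m+1,y)>j\}\le C(my/j)^2 .
\]
Summing over dyadic ranges of $j$ gives $\int_0^y\tilde f\le Cy$. Together with \eqref{sup}, this yields
\[
\int_0^d\tilde f^2\le Cmd^2,\qquad\int_y^{\min(2y,1/2)}\tilde f^2\le C(y+d\sqrt{my})\quad(d\le y\le1/2).
\]
By dyadic summation and symmetry, the points within distance $\min(\tau,1/2)$ of an endpoint contribute at most $Cmd^2$ to $\|v\|^2$. If $\tau\ge1/4$, the same sum bounds all of $\|v\|^2$ by $Cmd^2$.

Otherwise let $I_0=[\tau,1-\tau]$. There $\sigma\ge d$, so \eqref{sup} and Lemma \ref{scale} give $\tilde u\le C$ and $|v''|\le C\sigma^{-2}$. Cut $I_0$ into intervals with lengths in $[8d,16d]$, and apply \eqref{interp} with $r=2$ and $h=d$:
\[
\int_{I_0}v^2\le C\|Pv\|_{n,I_0}^2+Cd^4\int_{I_0}\sigma^{-4}\le C\|Pv\|_{n,I_0}^2+Cmd^2 .
\]
By \eqref{basic}, in both cases
\begin{equation}\label{global}
\|v\|^2\le C(Z^2+b^2+md^2).
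\end{equation}
Under \eqref{range}, $mw^2\le CK/n$. So \eqref{main} holds with $\Gamma=m\Delta^2+1/m$.

This proves (i) when $m\Delta>c_a$, and the rest of (i) will follow from (ii). It proves (iii) when $\kappa\ge\pi$. It also proves (ii) and (iii) when $m>n^{2/3}$ or $b^2>1/m$, since then $1/m\le K/n+b^2$.

\medskip\noindent\emph{Step 3: reduction to the endpoints.}
For the remaining cases of (ii) and (iii) we may assume
\[
m\le n^{2/3},\qquad b^2\le1/m,\qquad m\Delta\le4 .
\]
Then $\tilde f\le C$ by \eqref{sup}, and Lemma \ref{scale}(c) gives
\begin{equation}\label{der}
|v(z)|\le C(|z|+|1-z|)^m,\qquad|v^{(r)}|\le C_r\sigma^{-r},\qquad|v^{(r)}|\le C(2em)^r .
\end{equation}
The last bound is Cauchy's estimate with radius $r/(2m)$, and its constant does not depend on $r$. By Bernstein's exponential inequality for each term of $Z^2$, we may include $Z^2\le CK(\log n)/n$ in the definition of $\mathcal A$. Then \eqref{global} gives
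\begin{equation}\label{crude}
\|v\|^2\le C(\log n)^2/m .
\end{equation}

Let $L=n^\eta$ with $0<\eta\le a/16$, and fix an integer $R$ with $L^{-R/4}\le n^{-3}$. Let $\mathcal B$ be the set of points within $\sqrt L/m$ of 0 or 1. Outside $\mathcal B$ we have $\sigma\ge cL^{1/4}/m$. So \eqref{interp} with $r=R$ and $h=4/m$ gives $\int_{\mathcal B^c}v^2\le C\|Pv\|_n^2+Cn^{-6}$. By \eqref{basic},
\begin{equation}\label{reduce}
\|v\|^2\le C(Z^2+b^2+n^{-3})+C\frac{\sqrt L}m\sup_{\mathcal B}v^2 .
\end{equation}
By symmetry we treat only the left endpoint. Define
\[
Y(\lambda)=m\|Pv\|^2_{n,[0,\lambda/m]}+n^{-2}.
\]
We shall use only the values $\lambda=5^iL$ with $i$ bounded, so that $\lambda\asymp L$.

In case (ii) take $\eta=a/16$ and $c_a=(32e^2)^{-1/\eta}$. Apply \eqref{interp} with $h=c_a/m$ and $r=\lceil\log n/\log(1/c_a)\rceil$, using the last bound in \eqref{der}. Since $(32e^2)^r\le CL$ and $c_a^r\le1/n$, we obtain
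\begin{equation}\label{two}
|v|+|Pv|\le CL\,Y(5\lambda)^{1/2}\quad\text{on }[0,4\lambda/m].
\end{equation}
In case (iii) each class has empirical mass at least $c/m$, so
\begin{equation}\label{three}
|Pv|\le C\,Y(5\lambda)^{1/2}\quad\text{on }[0,4\lambda/m].
\end{equation}

\medskip\noindent\emph{Step 4: a local risk bound.}
We prove that in both cases
\begin{equation}\label{local}
\E\{Y(5L)1_{\mathcal A}\}\le CL^5(m/n+b^2).
\end{equation}
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. Put
\[
\alpha_j=\tilde p_j-p_j^0,\qquad v_\lambda=\sum_j\chi(j/\lambda)\alpha_j\beta_j,\qquad\chi_\lambda(t)=\chi(mt/\lambda).
\]
By \eqref{kkt}, $\alpha_j\{\nu(\beta_j)-1\}\ge0$ for each $j$. So $\nu(v_\lambda)\ge\int v_\lambda$, which can be written as
\begin{equation}\label{lockkt}
\Pn\frac{Pv_\lambda\,Pv}{u_0\tilde u}\le\Gn\frac{Pv_\lambda}{u_0}+\int\frac{(f-f_0)Pv_\lambda}{u_0}.
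\end{equation}

Let $I=[\lambda/m,4\lambda/m]$ and $I'=[2\lambda/m,3\lambda/m]$. We claim that, uniformly on $[0,1]$,
\begin{equation}\label{comm}
Pv_\lambda=\chi_\lambda Pv+\omega+O(n^{-3}),\qquad\|\omega\|+\|\omega\|_n\le CL^{-1/4}\|Pv\|_{n,I}+Cn^{-3},
\end{equation}
where $\omega$ vanishes at distance more than $\Delta$ from $I'$.

For $t>4\lambda/m$, a binomial tail bound gives $|v_\lambda(t)|\le(m+1)e^{-cL}$. For $t\le4\lambda/m$, the $r$th absolute central moment of $X\sim\mathrm{Bin}(m,t)$ is at most $C_rL^{r/2}$. Expanding $\chi(j/\lambda)$ about $mt/\lambda$ to order $R$ then leaves a remainder $O(mL^{-R/2})$. Hence $v_\lambda=\chi_\lambda v+\psi+O(n^{-3})$ on $[0,1]$, where
\[
\psi(t)=\sum_{r=1}^{R-1}\frac{\chi^{(r)}(mt/\lambda)}{r!\,\lambda^r}\mu_r(t),\qquad\mu_r(t)=\sum_j(j-mt)^r\alpha_j\beta_j(t).
\]
The function $\psi$ is supported in $I'$. To bound $\mu_r$, differentiate the identity
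\[
\sum_je^{\theta(j-mt)}\alpha_j\beta_j(t)=\E e^{\theta(X-mt)}\;v\Big(\frac{te^\theta}{1-t+te^\theta}\Big)
\]
$r$ times at $\theta=0$. On the last factor, each derivative acts as $t(1-t)\,d/dt$. With $h=L^{1/4}/m$ we get, for $t\in I$,
\[
|\mu_r(t)|\le C\sum_{i\le l\le r}L^{(r-l)/2}t^i|v^{(i)}(t)|\le CL^{3r/4}\max_{i\le r}h^i|v^{(i)}(t)| .
\]
Put $\omega=P(\chi_\lambda v)-\chi_\lambda Pv+P\psi$. Since $\chi_\lambda$ varies by at most $C/L$ over a class,
\[
|\omega(x)|\le CL^{-1/4}\sup_{|t-x|\le\Delta}\ \max_{i<R}h^i|v^{(i)}(t)| .
\]
On $I$ we have $\sigma\ge c\sqrt L/m$, so $h^R|v^{(R)}|\le Cn^{-3}$. Cut $I$ into intervals with lengths in $[4Rh,8Rh]$; each has Lebesgue and empirical measure at most $Ch$. Apply the derivative form of \eqref{interp} to each of them and sum the squares. This proves \eqref{comm}.

Next, $|v|\le\delta/4$ on $I$. Indeed $|v'|\le Cm/\sqrt L$ there, so a larger value would force $\|v\|^2\ge c\sqrt L/m$, contrary to \eqref{crude}. Thus $\tilde u\ge\delta/4$ on the support of $\omega$. Moreover $\Pn(1/\tilde u)=\nu(1)\le1$, which controls the $O(n^{-3})$ term in \eqref{comm}. So $m$ times the left side of \eqref{lockkt} is at least
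\[
cY(\lambda)-CL^{-1/4}Y(5\lambda)-Cn^{-2}.
\]

For the right side, let $Z_\lambda$ be the norm of the functional $g\mapsto\Gn(g/u_0)$ on the span of $\{P\beta_j:j\le3\lambda\}$ in $L^2[0,1]$. Expansion in an orthonormal basis gives $\E Z_\lambda^2\le CL/n$. As $Pv_\lambda=O(n^{-3})$ beyond $4\lambda/m$, the right side of \eqref{lockkt} is at most
\[
(Z_\lambda+Cb\sqrt{L/m})\,\|Pv_\lambda\|+Cn^{-3}.
\]
By \eqref{comm} and either \eqref{two} or \eqref{three}, $\|Pv_\lambda\|^2\le CL^3Y(5\lambda)/m$. Combining these bounds with $2xy\le L^{1/4}x^2+L^{-1/4}y^2$ gives
\[
Y(\lambda)\le CL^4(mZ_\lambda^2+Lb^2)+CL^{-1/4}Y(5\lambda)+Cn^{-2}.
\]
Take expectations on $\mathcal A$ and iterate $R+4$ times, starting from $\lambda=5L$. At the end use the trivial bound $Y\le CL$. The remainder is at most $CL^{-R/4}\le Cn^{-3}$, and \eqref{local} follows.

\medskip\noindent\emph{Step 5: parts (ii) and (iii).}
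In case (ii), by \eqref{two} and \eqref{local}, the last term of \eqref{reduce} has expectation at most $CL^8(1/n+b^2/m)$ on $\mathcal A$. Since $L^8\le\sqrt m$, this is at most $C(K/n+b^2)$.

In case (iii), \eqref{der} and \eqref{three} allow us to apply Lemma \ref{carlson} with $S=CY(5L)^{1/2}$. By Jensen's inequality and \eqref{local}, the same expectation is at most
\[
CL^{12}m^{-1}(m/n+b^2)^{\gamma'}\le Cn^{12\eta+\gamma(\kappa)-\gamma'}\,m^{-1}(m/n+b^2)^{\gamma(\kappa)} .
\]
Choose $\eta$ and $\gamma(\kappa)-\gamma'$ small enough.

\medskip\noindent\emph{Step 6: part (iv).}
The class containing $t$ has length at least $N^{-2}\ge w$ and at most
\[
\pi\sqrt{t(1-t)}/N+\pi^2/(4N^2)\le\sigma(t).
\]
So $\|Pv\|\le C\|Pv\|_n$, and \eqref{sup} with $d=1/m\ge w$ gives $\tilde f\le C$. For $q\in\Pi_K$, Legendre's equation gives $\int t(1-t)q'^2\le K(K+1)\|q\|^2$, and the $L^2$ Markov inequality gives $\|q'\|\le CK^2\|q\|$. By Poincar\'e's inequality on each class,
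\[
\|q-Pq\|^2\le C(K^2/N^2+K^4/N^4)\|q\|^2\le\|q\|^2/4
\]
if $A$ is large. Applying this to the projection of $v$ gives $\|v\|\le C\|Pv\|_n+Cn^{-3}$. Now \eqref{basic} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Let $k_1=\lfloor c_1\sqrt{m\log n}\rfloor$ with $c_1=\min(\sqrt{a/20},1/24)$. By \eqref{range} and Lemma \ref{coef}(a),
\begin{equation}\label{free}
q\in\Pi_{k_1},\quad\|q\|_\infty^2\le CK(\log n)/n\quad\Longrightarrow\quad\|q\|_*\le Cn^{a/10-a/5}\to0 .
\end{equation}

\begin{proof}
(i) It suffices to treat raw data. Let $J=\lfloor ck_1\rfloor$. For $\omega\in\{\pm1\}^J$, let $\psi_\omega(t)=\omega_l\sin(2\pi Jt)$ on $[(l-1)/J,l/J]$. If $c$ is small, Jackson's theorem gives $q_\omega\in\Pi_{k_1}$ with $\int q_\omega=0$ and $\|q_\omega-\psi_\omega\|_\infty\le1/10$. There are at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$, and for these $\|q_\omega-q_{\omega'}\|\ge3/10$.

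By \eqref{free}, the densities $1+c_2\sqrt{J/n}\,q_\omega$ lie in $\mathcal M_m$. Their $n$-sample Kullback--Leibler divergences from the uniform law are at most $2c_2^2J$. For small $c_2$, Fano's lemma gives $R^*\ge cJ/n$.

\smallskip
Parts (ii) and (iii) use a common reduction. Suppose that $v$ satisfies the hypothesis of Lemma \ref{coef}(b) and that $\|Pv\|^2\le C/n$. With $q$ from that lemma, $1$ and $1+c(q-\int q)$ belong to $\mathcal M_m$ for small $c$. The $\chi^2$-divergence between the two laws of the counts is at most $(1+C/n)^n-1\le C$. Le Cam's lemma gives
\begin{equation}\label{lecam}
R^*\ge c\,\Big\|v-\int v\Big\|^2-Ce^{-cm}.
\end{equation}

(ii) Put $\rho=\pi/\kappa_0$, $\Lambda=\pi^2N^2/(\rho m)\le\pi N$ and $\zeta=-\Lambda+i\pi N$. Take
\[
v(t)=\frac1N\frac d{dt}\{e^{-\Lambda t}\sin(\pi Nt)\}=\frac{\zeta e^{\zeta t}-\bar\zeta e^{\bar\zeta t}}{2iN}.
\]
Then $Pv=0$ and $\int v=0$. Since $|\zeta+\rho m|\le\rho m$ and $|\zeta|\le\sqrt2\pi N$, condition \eqref{growth} holds. The $l$th class contributes at least $e^{-2\Lambda l/N}/N$ to $\|v\|^2$. Hence $\|v\|^2\ge c\min(1,1/\Lambda)$, and \eqref{lecam} gives the result.

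(iii) By (i) we may assume $m\le n^{2/3}$. Write $\gamma=\gamma(\kappa)$ and $\varepsilon_n=\sqrt{m/n}$, and fix $\eta>0$ with $\gamma+4\eta<1$. For small $\theta>0$ put
\[
E=\{e^z:|z+\kappa|\le\kappa-2\theta\},\qquad\mathcal C=\{e^z:|z+\kappa|=\kappa-\theta\}.
\]
Both lie in the open unit disc and miss $[-1,0]$, and the curve $\mathcal C$ surrounds $E$.

Let $H(\zeta)$ be the probability that Brownian motion from $\zeta$ hits $E$ before the unit circle. As $\theta\downarrow0$, the sets $E$ exhaust $\{e^z:|z+\kappa|<\kappa\}$. By the cone condition, a Brownian path that hits $\Omega_\kappa$ almost surely enters this open set at once. So we can fix $\theta$ with $H(0)>1-\gamma-\eta$.

The function $H$ is the Green potential
\[
H(\zeta)=\int\log\Big|\frac{1-\bar\xi\zeta}{\zeta-\xi}\Big|\,d\mu(\xi)
\]
of a finite positive measure $\mu$ on $E$ that is invariant under conjugation. Approximate $\mu$ by an invariant measure consisting of finitely many atoms $\xi_j$, each of mass $1/k$. We obtain a real rational function $Q(\zeta)=\pm\prod_j(1-\bar\xi_j\zeta)/(\zeta-\xi_j)$, independent of $n$, with
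\[
\big|k^{-1}\log|Q|-H\big|\le\eta\quad\text{on }\mathcal C\cup\{0\}.
\]
It has modulus 1 on the unit circle and has no zero or pole on $[-1,0]$. Choose the sign that makes it positive there. By continuity, $k^{-1}\log Q\ge1-\gamma-3\eta$ on some interval $[-y_0,0]$.

Let $F=\varepsilon_nQ^l$ with $l=\lfloor\log(1/\varepsilon_n)/\{k(1+\eta)\}\rfloor$. Then $|F|\le1$ on $\mathcal C$, $|F|=\varepsilon_n$ on the unit circle, and $F\ge c\varepsilon_n^{\gamma+4\eta}$ on $[-y_0,0]$. Using the principal branch, define
\[
V(x)=\frac1{2\pi i}\int_{\mathcal C}F(\zeta)\zeta^x\,d\zeta,\qquad v(t)=V'(Nt).
\]
The function $v$ is entire and real on $\mathbb R$. On $\mathcal C$ we have $|\log\zeta+\kappa'|\le\kappa'$ with $\kappa'=\kappa-\theta/2$. Since $N\kappa'\le\rho m$ for some fixed $\rho<1$, condition \eqref{growth} holds.

For $x\ge0$, move the contour to the boundary of the disc slit along $[-1,0]$:
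\[
V(x)=\frac1{2\pi i}\int_{|\zeta|=1}F(\zeta)\zeta^xd\zeta+\frac{\sin\pi x}{\pi}\int_0^1F(-y)y^x\,dy .
\]
At integers the last term vanishes, so $\sum_{j\ge0}V(j)^2\le\varepsilon_n^2$ by Bessel's inequality. On the $j$th class $Pv=V(j)-V(j-1)$. Therefore $(\int v)^2\le\|Pv\|^2\le4\varepsilon_n^2/N\le C/n$.

On the other hand, $V(1/2)-V(0)\ge c\varepsilon_n^{\gamma+4\eta}-2\varepsilon_n$. Hence
\[
\|v\|^2\ge\frac1N\int_0^{1/2}V'(x)^2dx\ge\frac cm\Big(\frac mn\Big)^{\gamma+4\eta},
\]
which is of larger order than $1/n$. Apply \eqref{lecam} and take $\eta<\epsilon/4$.
\end{proof}

\subsection{Proof of Theorem \ref{each}}
\begin{proof}
Take $f_0\equiv1$ if $f\equiv1$, and otherwise take $f_0$ from Theorem \ref{approx}. Its Bernstein coefficients are at least $\delta/2$. Step 1 of the proof of Theorem \ref{upper} applies with $b=\|f-f_0\|_\infty$, and the hypotheses give $b^2=o(K/n)$.

With sums over odd $k\le k_1$, put
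\[
\xi_k=\Gn(PT_k/u_0),\qquad q=\sum\xi_kT_k,\qquad\Xi=\sum\xi_k^2 .
\]
For these $k$ we have $\int T_k=0$ and $\|T_k\|^2\ge1/3$. The total variation of $T_k$ is $2k$, so $\|T_k-PT_k\|^2\le4k\Delta\le1/6$. Since $f\ge cu_0$, the variance of $PT_k/u_0$ under $f$ is at least $c$ times its variance under $u_0$. The latter is $\int(PT_k)^2/u_0\ge c$. Thus $\E\,\Xi\ge cK/n$.

Orthogonality under the arcsine law gives $\|\sum\alpha_kT_k\|^2\le\sum\alpha_k^2$ for all real $\alpha_k$. In particular $\|q\|^2\le\Xi$. Also $q(t)=\Gn(P\psi_t/u_0)$, where $\psi_t=\sum T_k(t)T_k$ satisfies $\|\psi_t\|_\infty\le k_1$ and $\|\psi_t\|^2\le k_1$. Apply Bernstein's exponential inequality on a grid of mesh $1/(4k_1^2)$, and Markov's polynomial inequality between grid points. Outside an event of probability $Cn^{-5}$ we obtain $\|q\|_\infty^2\le CK(\log n)/n$. Include this in $\mathcal A$.

On $\mathcal A$, \eqref{free} shows that $f_0+\theta q\in\mathcal D_m$ for $0\le\theta\le1$, and that $|Pq/u_0|\le1/2$. The total variation of $(Pq)^2$ is at most that of $q^2$, hence at most $2k_1\|q\|_\infty^2$. Summing over cells of length about $w$ gives
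\[
\Pn(Pq)^2\le C\|q\|^2+CwK\|q\|_\infty^2\le C\,\Xi+o(K/n).
\]
Furthermore $\Pn(Pq/u_0)\ge\Xi-Cb\sqrt\Xi\ge\Xi/2-o(K/n)$.

Now compare the likelihoods of $\tilde f$ and $f_0+\theta q$. Use $\log(1+x)\le x$ for $x>-1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For a small fixed $\theta$,
\[
\Pn\frac{Pv}{u_0}\ge\Pn\log\frac{\tilde u}{u_0}\ge\Pn\log\Big(1+\theta\frac{Pq}{u_0}\Big)\ge c\,\Xi-o(K/n).
\]
By \eqref{basic}, $\Xi\le C(Z+b)\|v\|+o(K/n)$ on $\mathcal A$, while $\Xi\le CK$ always. Taking expectations and using the Cauchy--Schwarz inequality gives $cK/n\le C(K/n)^{1/2}(\E\|v\|^2)^{1/2}$. So $\E\|v\|^2\ge cK/n$, and $\|\tilde f-f\|\ge\|v\|-b$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{degree}}
\begin{proof}
(i) The upper bound follows from Theorems \ref{approx} and \ref{upper}. Both kinds of partition satisfy $m\Delta^2\log n\le1$. So the lower bound follows from the converse in Theorem \ref{approx} and from Theorem \ref{each} with $f\equiv1$.

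(ii) There are $\alpha\in(0,1]$ and $q_k\in\Pi_k$ with $\int q_k=1$ and $\|f-q_k\|_\infty\le Ce^{-\alpha k}$. For $k\le\alpha m/4$, Lemma \ref{coef}(a) gives $\|q_k-q_{k-1}\|_*\le Ce^{-\alpha k/2}$. As in the proof of Theorem \ref{approx}, it follows that $b_m(f)\le Ce^{-\alpha m/4}$. With $B=2/\alpha$ we have $b^2\le C/n$ and $K\le C\log n$.

We now use Step 1 of the proof of Theorem \ref{upper}. By \eqref{sup} with $d=1/m$, we have $\tilde f\le C$ on $\mathcal A$. Let $h=c/(\log n)^2\ge\max(\Delta,w)$. By the proof of \eqref{interp} with $r=1$, each interval $I$ with $4h\le|I|\le8h$ contains a point where $v^2\le Ch^{-1}\|Pv\|_{n,I}^2$. Integrate $v'$ from that point and sum over a partition into such intervals:
\[
\|v\|^2\le C\|Pv\|_n^2+Ch^2\|v'\|^2\le C\|Pv\|_n^2+Ch^2m^4\|v\|^2 .
\]
For small $c$ the last term is at most $\|v\|^2/2$. Then \eqref{basic} gives $\E\|v\|^2\le C(\log n)/n$.
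\end{proof}

\begin{thebibliography}{99}\small
\bibitem{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem{cr} Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23, 970--983.
\bibitem{djs} Danisman, F., Jankowski, H. and de Souza, C. P. E. (2026). Bandwidth-free nonparametric density estimation for grouped data. arXiv:2607.13182.
\bibitem{derr} Derriennic, M.-M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31, 325--343.
\bibitem{dl} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem{gh} Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. \emph{Ann. Statist.} 29, 1264--1280.
\bibitem{gv} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
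\bibitem{g15} Guan, Z. (2015). Bernstein polynomial model for grouped continuous data. arXiv:1506.06330. (We refer to this version. A later one appeared in \emph{J. Nonparametr. Stat.} 29, 831--848.)
\bibitem{g16} Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. \emph{J. Nonparametr. Stat.} 28, 250--271. arXiv:1404.7084.
\bibitem{hall} Hall, P. (1982). The influence of rounding errors on some nonparametric estimators of a density and its derivatives. \emph{SIAM J. Appl. Math.} 42, 390--399.
\bibitem{han} Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
\bibitem{kk} Koo, J.-Y. and Kooperberg, C. (2000). Logspline density estimation for binned data. \emph{Statist. Probab. Lett.} 46, 133--147.
\bibitem{lin} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
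\bibitem{lor} Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.} 151, 239--251.
\bibitem{min} Minnotte, M. C. (1998). Achieving higher-order convergence rates for density estimation with binned data. \emph{J. Amer. Statist. Assoc.} 93, 663--672.
\bibitem{ptk} Platte, R. B., Trefethen, L. N. and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 308--318.
\bibitem{ran} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{rou} Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. \emph{Ann. Statist.} 38, 146--180.
\bibitem{ss} Scott, D. W. and Sheather, S. J. (1985). Kernel density estimation with binned data. \emph{Comm. Statist. Theory Methods} 14, 1353--1359.
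\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{vin} Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proc. 36th International Conference on Machine Learning}.
\bibitem{vit} Vitale, R. A. (1975). A Bernstein polynomial approach to density function estimation. In \emph{Statistical Inference and Related Topics}, Vol.~2, 87--99. Academic Press.
\bibitem{wg} Wang, T. and Guan, Z. (2019). Bernstein polynomial model for nonparametric multivariate density. \emph{Statistics} 53, 321--338. arXiv:1901.07515.
\end{thebibliography}
\end{document}
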